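\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\ud{\,\mathrm{d}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\AA{\mathcal{A}}
\def\BB{\mathcal{B}}
\def\DD{\mathcal{D}}
\def\EE{\mathcal{E}}
\def\FF{\mathcal{F}}
\def\II{\mathcal{I}}
\def\OO{\mathcal{O}}
\def\norm#1{\left\|{#1}\right\|}

\begin{document}

\title{Short proofs of two theorems on associated classical orthogonal polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two theorems in Klippenstein and Slevinsky's work on fast associated orthogonal polynomial transforms. The first states that the associated Jacobi, Laguerre, and Hermite polynomials of integer order $c\ge1$ solve a fourth-order quadratic eigenvalue problem with explicit eigenvalues. We derive the differential equation, already in factored form, from four applications of the product rule. The second states that the $n\times n$ first associated Legendre--Legendre connection matrix, in the standard normalization, has $2$-norm condition number $\OO(\log^2n)$. We write the quadratic form of this matrix as a sum of squares, which removes the need to study its inverse. The resulting bound, $2\log n+4$, has the optimal order.
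\end{abstract}

\section{Introduction}

Let $\{p_n(x)\}_{n=0}^\infty$ be the Jacobi, Laguerre, or Hermite polynomials, orthogonal on an interval $J$ with respect to the measure $\ud\mu = w(x)\ud x$ of Table~\ref{table:COP}. For an integer $c\ge0$, the {\em associated} polynomials of order $c$ are generated by:
\begin{equation}\label{eq:REC}
p_{n+1}(x;c) = (A_{n+c}x+B_{n+c})p_n(x;c) - C_{n+c}p_{n-1}(x;c),\qquad p_0(x;c) = 1,\qquad p_{-1}(x;c) = 0,
\end{equation}
where $A_n$, $B_n$, and $C_n$ are the recurrence coefficients of $p_n(x) = p_n(x;0)$. In particular, $A_0\ne0$ and $C_n\ne0$ for $n\ge1$.

Write $\DD$ for differentiation. With the polynomials $\sigma$ and $\tau$ of Table~\ref{table:COP}, the weight satisfies $(\sigma w)' = \tau w$, and the classical differential equation is~\cite{Szego}:
\begin{equation}\label{eq:COPEIG}
\left(\sigma\DD^2+\tau\DD\right)p_n = \lambda_np_n,\qquad \lambda_n = \tfrac{n}{2}\left[(n-1)\sigma''+2\tau'\right].
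\end{equation}

\begin{table}[htbp]
\begin{center}
\caption{The three classical families, with $\alpha,\beta>-1$.}
\label{table:COP}
\smallskip
\begin{tabular}{c|ccc}
\hline
Name & Jacobi & Laguerre & Hermite\\
\hline
$J$ & $(-1,1)$ & $(0,\infty)$ & $\R$\\
$w$ & $(1-x)^\alpha(1+x)^\beta$ & $x^\alpha e^{-x}$ & $e^{-x^2}$\\
$\sigma$ & $x^2-1$ & $-x$ & $-1$\\
$\tau$ & $\alpha-\beta+(\alpha+\beta+2)x$ & $x-\alpha-1$ & $2x$\\
\hline
\end{tabular}
\end{center}
\end{table}

The associated polynomials satisfy an equation of order four, which was first found one family at a time by Hahn~\cite{Hahn}, Askey and Wimp~\cite{Askey-Wimp}, and Wimp~\cite{Wimp}. The standard route writes the polynomials in terms of products of hypergeometric functions, brings two second-order equations to normal form, applies Orr's equation for a product of solutions~\cite[\S 5.4]{Watson}, and transforms back; see Letessier~\cite{Letessier} for an account. Zarzo, Ronveaux, and Godoy~\cite{Zarzo-Ronveaux-Godoy} obtain a single equation for all the families by computer algebra. Ronveaux~\cite{Ronveaux} factorizes the equation when $c=1$, Lewanowicz~\cite{Lewanowicz} expresses it through the same factors for general $c$, and Foupouagnigni, Koepf, and Ronveaux~\cite{Foupouagnigni-Koepf-Ronveaux} write it in terms of $\lambda_{n+c}$ and $\lambda_{c-1}$. Another route, by determinantal elimination in the Laguerre--Hahn class, has recently been systematized by Khalfallah, Maroni, and da Rocha~\cite{Khalfallah-Maroni-daRocha}.

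Starting from the equation in~\cite{Foupouagnigni-Koepf-Ronveaux}, Klippenstein and Slevinsky~\cite[Theorem 1.1]{Klippenstein-Slevinsky} deduce the following result, on which their fast transforms are built.

\begin{theorem}\label{theorem:QEP}
For any family in Table~\ref{table:COP} and any integer $c\ge1$, let $\gamma = \tau'+(c-\frac32)\sigma''$ and:
\begin{align*}
\AA & = -\sigma^2\DD^4 - 5\sigma\sigma'\DD^3 + \left[\tau^2+2\tau'\sigma-2\tau\sigma'-6\sigma\sigma''+4\lambda_{c-1}\sigma-3\sigma'^2\right]\DD^2\\
& \quad + 3\left[\tau\tau'+2\lambda_{c-1}\sigma'-(\tau+\sigma')\sigma''\right]\DD + \left[2\lambda_{c-1}\sigma''-\tau'(\sigma''-\tau')\right]\II,\\
\BB & = 2\sigma\DD^2+3\sigma'\DD+\sigma''\II.
\end{align*}
\begin{enumerate}
\item The quadratic eigenvalue problem:
\begin{equation}\label{eq:QEP}
(\AA+\lambda\BB)y = \lambda^2y,
\end{equation}
has a nonzero polynomial solution if and only if $\lambda$ is one of the numbers $\lambda_n^\pm$, $n\ge0$, given by:
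\begin{equation}\label{eq:spectrum}
2\lambda_n^\pm = \sigma''(n+1)^2\pm2\gamma(n+1) = \pm(n+1)\left\{\left[2c-3\pm(n+1)\right]\sigma''+2\tau'\right\}.
\end{equation}
A solution of degree $n$ has eigenvalue $\lambda_n^+$ or $\lambda_n^-$, and $(2\gamma)^2 = (\sigma''-2\tau')^2+8\lambda_{c-1}\sigma''$.
\item We have $\lambda_n^+ = \lambda_{n+c}-\lambda_{c-1}>0$. For $\lambda=\lambda_n^+$, the polynomial solutions of degree at most $n$ are exactly the multiples of $p_n(x;c)$.
\end{enumerate}
\end{theorem}

In \S~\ref{section:QEP}, we prove Theorem~\ref{theorem:QEP} without assuming any fourth-order equation. We keep Orr's idea of differentiating a product, but we let one factor solve Eq.~\eqref{eq:COPEIG} and the other its formal adjoint. No normal form is then needed, and the elimination takes two lines for all families at once.

The second theorem of Klippenstein and Slevinsky~\cite[Theorem 5.1]{Klippenstein-Slevinsky} concerns the Legendre polynomials $P_n$, normalized by $P_n(1)=1$, and the upper-triangular connection matrix $V$ defined by:
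\begin{equation}\label{eq:connection}
P_m(x;1) = \sum_{\ell=0}^mV_{\ell,m}P_\ell(x),\qquad 0\le m<n.
\end{equation}
It states that $\kappa_2(V) = \norm{V}_2\norm{V^{-1}}_2 = \OO(\log^2n)$. Their proof, the only one we know of, shows that $V^{-1}$ is an $M$-matrix by means of a Sylvester equation and a chain of estimates on the entries of a product of four matrices. They also report computations suggesting that the least singular value tends to a positive limit, so that $\kappa_2(V) = \OO(\log n)$. In \S~\ref{section:condition}, we obtain this stronger statement from a single sum-of-squares identity.

\section{The quadratic eigenvalue problem}\label{section:QEP}

We work with two first-order operators:
\[
\EE y = \sigma y'+\tau y,\qquad \FF y = (\sigma y)'-\tau y.
\]
The classical operator in Eq.~\eqref{eq:COPEIG} is $\EE\DD$ and its formal adjoint is $\DD\FF$. Up to a constant shift, $\DD\EE$ and $\DD\FF$ are Ronveaux's factors~\cite{Ronveaux}. Multiplying out, as recorded in Appendix~\ref{appendix:composition}, shows that:
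\begin{equation}\label{eq:factored}
\BB = \DD\EE+\DD\FF,\qquad \AA = 2\lambda_{c-1}\BB-\DD\EE\DD\FF.
\end{equation}

\begin{lemma}\label{lemma:product}
Let $f$ and $g$ be analytic functions with $\EE\DD f = af$ and $\DD\FF g = bg$ for constants $a$ and $b$. Then $y=fg$ satisfies the following equation, which is symmetric in $a$ and $b$:
\begin{equation}\label{eq:product}
\DD\EE\DD\FF y = (a+b)\BB y-(a-b)^2y.
\end{equation}
\end{lemma}
\begin{proof}
Put $u = \sigma f'g$, $v = f\,\FF g$, and $z = f'\,\FF g$. Since $\sigma f''+\tau f' = af$, $(\sigma g)' = \FF g+\tau g$, and $(\FF g)' = bg$, the product rule gives:
\[
\FF y = u+v,\qquad u' = ay+z,\qquad v' = by+z,\qquad \EE z = av+bu.
\]
Therefore:
\[
\EE\DD\FF y = (a+b)\EE y+2(av+bu) = (a+b)(\EE+\FF)y-(a-b)(u-v).
\]
Differentiate once more and use $(u-v)' = (a-b)y$.
\end{proof}

Solutions of the adjoint equation are supplied by the functions of the second kind:
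\[
g_m(x) = \int_J\frac{p_m(t)}{x-t}\ud\mu(t),\qquad x\in\C\setminus\R.
\]
The two properties that we need are classical, and we include their proofs.

\begin{lemma}\label{lemma:secondkind}
For $m\ge0$, we have $\DD\FF g_m = \lambda_mg_m$. For $c\ge1$ and $n\ge0$:
\begin{equation}\label{eq:cross}
p_{n+c}\,g_{c-1}-p_{c-1}\,g_{n+c} = K_c\,p_n(x;c),\qquad K_c = A_0C_1\cdots C_{c-1}\int_J\ud\mu\ne0.
\end{equation}
\end{lemma}
\begin{proof}
As polynomials in $x$, the divided differences $\frac{\sigma(x)-\sigma(t)}{x-t}$ and $\frac{\tau(x)-\tau(t)}{x-t}$ have degrees at most $1$ and $0$. Hence:
\[
\partial_x^2\frac{\sigma(x)}{x-t}-\partial_x\frac{\tau(x)}{x-t} = \partial_x^2\frac{\sigma(t)}{x-t}-\partial_x\frac{\tau(t)}{x-t} = \left[\sigma(t)\partial_t^2+\tau(t)\partial_t\right]\frac{1}{x-t}.
\]
Integrate against $p_m(t)w(t)\ud t$. The operator on the right is $w^{-1}\partial_t\,\sigma w\,\partial_t$, and $\sigma w$ times any polynomial vanishes at the ends of $J$. Two integrations by parts thus move this operator onto $p_m$, proving the first claim.

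For $m\ge1$, we have $\int_Jp_m\ud\mu = 0$, so $g_m$ inherits the recurrence $g_{m+1} = (A_mx+B_m)g_m-C_mg_{m-1}$. The left-hand side of Eq.~\eqref{eq:cross} therefore obeys the recurrence in Eq.~\eqref{eq:REC}, and it vanishes at $n=-1$. Its value at $n=0$ is $W_c = p_cg_{c-1}-p_{c-1}g_c$. This equals $K_c$, because $W_{c+1} = C_cW_c$ and $W_1 = \int_J\frac{p_1(x)-p_1(t)}{x-t}\ud\mu(t) = A_0\int_J\ud\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:QEP}]
By the two lemmas, both products in Eq.~\eqref{eq:cross} solve Eq.~\eqref{eq:product} with $\{a,b\} = \{\lambda_{n+c},\lambda_{c-1}\}$, and hence so does $p_n(x;c)$. By Eq.~\eqref{eq:factored}, this is Eq.~\eqref{eq:QEP} with $\lambda = \lambda_{n+c}-\lambda_{c-1}$.

For the spectrum, put $k=n+1$, $\theta = \sigma''/2$, and $\rho = \tau'-\theta$. Then $\lambda_m = m(\theta m+\rho)$ and $\gamma = \rho+2\theta(c-1)$, which give:
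\[
\gamma^2 = \rho^2+4\theta\lambda_{c-1},\qquad \lambda_{n+c}-\lambda_{c-1} = k(\theta k+\gamma).
\]
The operators $\DD\EE$ and $\DD\FF$ are triangular in the monomial basis, and their diagonal entries at $x^n$ are $k(\theta k+\rho)$ and $k(\theta k-\rho)$. By Eq.~\eqref{eq:factored}, $\lambda^2\II-\lambda\BB-\AA$ is also triangular, with diagonal entries:
\[
\lambda^2-2\theta k^2(\lambda+2\lambda_{c-1})+k^2(\theta^2k^2-\rho^2) = (\lambda-\theta k^2)^2-\gamma^2k^2.
\]
The roots are $\lambda_n^\pm = k(\theta k\pm\gamma)$, which proves part 1.

By Table~\ref{table:COP}, $\theta\ge0$ and $\theta+\gamma = \tau'+(c-1)\sigma''>0$. Thus $\lambda_n^+>0$, and for $1\le j<k$:
\[
\lambda_n^+-\lambda_{j-1}^\pm = (k\mp j)\left[\theta(k\pm j)+\gamma\right]>0.
\]
When $\lambda=\lambda_n^+$, the diagonal entries at $1,x,\ldots,x^{n-1}$ are consequently nonzero. The solutions of degree at most $n$ then form a space of dimension one, which contains $p_n(x;c)$.
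\end{proof}

\begin{remark}
Our statement makes three conventions in~\cite[Theorem 1.1]{Klippenstein-Slevinsky} explicit.
\begin{enumerate}
\item There, $2\gamma$ is also written as $\sqrt{(\sigma''-2\tau')^2+8\lambda_{c-1}\sigma''}$. This is the non-negative root, except in the Jacobi case with $c=1$ and $\alpha+\beta<-1$.
\item For $c=0$, the proof of part 1 is unchanged. Moreover, $p_n$ solves Eq.~\eqref{eq:QEP} with $\lambda=\lambda_n^+$, by Lemma~\ref{lemma:product} with $g=1$ and $b=\sigma''-\tau'=\lambda_{-1}$. Positivity may fail, however: $\lambda_0^+=0$ in the Legendre case.
\item An eigenfunction for $\lambda_n^-$ may have degree less than $n$. For $(\alpha,\beta,c) = (2,0,1)$ and $\lambda = \lambda_1^- = -2$, the operator $\lambda^2\II-\lambda\BB-\AA$ maps $1$ to $0$ and $x$ to $-12$, so there is no solution of degree one.
\end{enumerate}
\end{remark}

\section{On the condition of the first associated Legendre--Legendre connection matrix}\label{section:condition}

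The entries of $V$ go back to Christoffel~\cite{Christoffel}, and we recall the classical derivation. In the Legendre case, $\EE\DD = \DD\FF = \DD\sigma\DD$, $\lambda_\ell = \ell(\ell+1)$, and $g_0 = \log\frac{x+1}{x-1}$, so that $\sigma g_0' = -2$. By Lemma~\ref{lemma:secondkind}, $2P_m(x;1) = P_{m+1}g_0-g_{m+1}$ and:
\[
\left(\lambda_{m+1}\II-\DD\sigma\DD\right)P_m(x;1) = -\sigma g_0'P_{m+1}' = 2P_{m+1}' = \sum_{\substack{0\le\ell\le m\\ \ell+m\text{ even}}}2(2\ell+1)P_\ell,
\]
where the last step sums the standard identity $P_{\ell+1}'-P_{\ell-1}' = (2\ell+1)P_\ell$. Comparing with Eq.~\eqref{eq:connection}, we find:
\begin{equation}\label{eq:entries}
V_{\ell,m} = \frac{2(2\ell+1)}{\lambda_{m+1}-\lambda_\ell} = \frac{2}{m-\ell+1}-\frac{2}{m+\ell+2},\qquad\text{for}\quad \ell\le m,\quad \ell+m\text{ even},
\end{equation}
and all other entries are zero.

Two familiar facts now suffice. A lower bound on the quadratic form of a matrix is also a lower bound on its least singular value. Also, the kernel $\min(r,r')$, the covariance of Brownian motion, is positive semi-definite, since it is the inner product of the indicator functions of $(0,r)$ and $(0,r')$.

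\begin{theorem}\label{theorem:condition}
For every $n\ge1$, the $n\times n$ matrix $V$ in Eq.~\eqref{eq:connection} satisfies $\norm{V^{-1}}_2\le2$ and $\norm{V}_2\le\log n+2$. In particular:
\[
\kappa_2(V)\le2\log n+4.
\]
\end{theorem}
\begin{proof}
For $0<t<1$, the numbers $r_\ell(t) = t^{-2\ell}-t$ are positive and increase with $\ell$. Hence, for $\ell\le m$ of equal parity:
\[
V_{\ell,m} = 2\int_0^1\left(t^{m-\ell}-t^{m+\ell+1}\right)\ud t = 2\int_0^1t^{\ell+m}\min\{r_\ell(t),r_m(t)\}\ud t.
\]
The last expression is symmetric in $\ell$ and $m$. If $\xi\in\R^n$ is supported on indices of one parity, it follows that:
\begin{equation}\label{eq:squares}
\xi^\top V\xi = \frac12\sum_\ell V_{\ell,\ell}\,\xi_\ell^2+\int_0^1\!\int_0^\infty\Bigg(\sum_{\ell\,:\,r_\ell(t)>s}\xi_\ell\,t^\ell\Bigg)^{2}\ud s\ud t.
\end{equation}
Since $V_{\ell,\ell} = 2-\frac{1}{\ell+1}\ge1$, we have $\xi^\top V\xi\ge\frac12\norm{\xi}_2^2$. This extends to all $\xi\in\R^n$ because $V$ does not couple even and odd indices. The Cauchy--Schwarz inequality then gives $\norm{V\xi}_2\ge\frac12\norm{\xi}_2$.

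For the norm of $V$, we split the matrix into its diagonals. By Eq.~\eqref{eq:entries}, the one with $m-\ell=2k$ has $2$-norm at most $2/(2k+1)$, so that:
\[
\norm{V}_2\le\sum_{0\le2k<n}\frac{2}{2k+1}\le2+\int_1^n\frac{\ud x}{x} = \log n+2.\qedhere
\]
\end{proof}

The order of growth in Theorem~\ref{theorem:condition} cannot be improved.

\begin{proposition}
As $n\to\infty$, the least singular value of $V$ converges to a limit $s_\infty\in[\frac12,1]$, and $\kappa_2(V)\sim s_\infty^{-1}\log n$.
\end{proposition}
\begin{proof}
As $V$ is upper-triangular, increasing $n$ and padding $\xi$ with zeros leaves $\norm{V\xi}_2$ unchanged. The least singular value is therefore non-increasing in $n$. It equals $1$ for $n=1$, and it is at least $\frac12$ by Theorem~\ref{theorem:condition}.

In column $m$, the terms $2/(m-\ell+1)$ of Eq.~\eqref{eq:entries} sum to at least $\sum_{j=1}^{m+1}j^{-1}\ge\log(m+1)$. The subtracted terms number at most $(m+2)/2$, and each is at most $2/(m+2)$. Testing $V$ on the vector of ones gives:
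\[
\norm{V}_2\ge\frac1n\sum_{\ell,m}V_{\ell,m}\ge\frac{\log n!}{n}-1\ge\log n-2.
\]
Together with Theorem~\ref{theorem:condition}, this shows that $\norm{V}_2\sim\log n$.
\end{proof}

\section{Conclusions}

Each of the two theorems rests on one identity: Eq.~\eqref{eq:product} for the quadratic eigenvalue problem, and Eq.~\eqref{eq:squares} for the condition number. The latter also confirms the logarithmic growth suggested by the computations in~\cite{Klippenstein-Slevinsky}.

Those computations indicate that $s_\infty\approx0.99234$, a value that we have not determined. Our argument bypasses the sign pattern of $V^{-1}$ found along the way in~\cite{Klippenstein-Slevinsky}, and does not recover it. It also relies on the explicit entries in Eq.~\eqref{eq:entries}, and we make no claim about the conditioning of other associated connection problems.

\appendix

\section{Operator Compositions}\label{appendix:composition}

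We verify Eq.~\eqref{eq:factored}. Since $\sigma''$ and $\tau'$ are constants:
\begin{align*}
\DD\EE & = \sigma\DD^2+(\sigma'+\tau)\DD+\tau'\II,\\
\DD\FF & = \sigma\DD^2+(2\sigma'-\tau)\DD+(\sigma''-\tau')\II,\\
\DD^2\FF & = \sigma\DD^3+(3\sigma'-\tau)\DD^2+(3\sigma''-2\tau')\DD,\\
\DD^3\FF & = \sigma\DD^4+(4\sigma'-\tau)\DD^3+(6\sigma''-3\tau')\DD^2.
\end{align*}
The first two lines sum to $\BB$. Next:
\begin{align*}
\DD\EE\DD\FF & = \sigma\,\DD^3\FF+(\sigma'+\tau)\,\DD^2\FF+\tau'\,\DD\FF\\
& = \sigma^2\DD^4+5\sigma\sigma'\DD^3+\left[6\sigma\sigma''-2\tau'\sigma+3\sigma'^2+2\tau\sigma'-\tau^2\right]\DD^2\\
& \quad+3\left[(\tau+\sigma')\sigma''-\tau\tau'\right]\DD+\tau'(\sigma''-\tau')\II,
\end{align*}
which is $2\lambda_{c-1}\BB-\AA$.

\end{document}
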